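# Sharp rates for the random error in the universal strong law of large numbers via nearest neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m_n$ be the $k_n$-nearest neighbor regression estimate in $\mathbb R^d$, with random tie-breaking and nondecreasing $k_n\sim cn^\beta$, $0<\beta<1$. Kolmogorov's strong law is known to extend to $m_n$ for every distribution of $(X,Y)$ with $E|Y|<\infty$. We show that the Marcinkiewicz–Zygmund law and the law of the iterated logarithm do not extend. If $E|Y|^p<\infty$, $1<p<\infty$, then almost surely $m_n(x)-Em_n(x)=o(k_n^{-(p-1)/(2p)})$ for $P_X$-almost all $x$, and an example shows that this rate cannot be improved. If $d\ge2$ and $X$ has a bounded density, the classical rates hold with one exception: for $d=p=2$ the best possible rate is $o(\sqrt{(\log n)/k_n})$.

*AMS subject classification:* 62G08; 60F15; 42B25

*Keywords:* Nearest neighbor regression estimation; Marcinkiewicz–Zygmund strong law; Law of the iterated logarithm; Circular maximal function

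## 1 Introduction

Let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, let $\mu$ be the distribution of $X$, and let $m(x)=E(Y|X=x)$. For the $k_n$-nearest neighbor estimate $m_n$ with nondecreasing $k_n\sim cn^\beta$, the universal strong law of Walk [17] says that $E|Y|<\infty$ implies

$$\text{almost surely } m_n(x)\to m(x)\quad\text{mod }\mu .$$

We ask how much more holds under $E|Y|^p<\infty$, $p>1$. Without smoothness one cannot expect a rate for the bias (cf. Györfi *et al.* [7], Chapter 3), so the question concerns the random error $m_n(x)-Em_n(x)$. For the mean of $k$ independent copies of $Y$, this error is $o(k^{-(p-1)/p})$ if $p<2$ (Marcinkiewicz and Zygmund) and $O(\sqrt{(\log\log k)/k})$ if $p\ge2$ (Hartman and Wintner).

The distribution-free pointwise results of Devroye [5, 6] and Walk [17] concern convergence without a rate. Fluctuations of $m_n(x)$ were studied under smoothness assumptions by Mack [10] and by Bhattacharya and Mack [1]; see also Biau and Devroye [2]. Györfi *et al.* [8] study moment conditions for mean squared consistency, using balls of fixed mass as we do. We know of no earlier sharp almost sure rate under a moment condition alone.

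This paper shows that the universal exponent is $(p-1)/(2p)$, half of the Marcinkiewicz–Zygmund exponent (Theorem 1). In particular, no finite moment gives the iterated logarithm rate. The reason is that the mass of the nearest neighbor ball fluctuates by a relative amount $k_n^{-1/2}$, which makes the estimate sensitive to integrals of $m$ over thin shells. For bounded densities this effect depends on the dimension. In the plane, under a second moment, it replaces the iterated logarithm by a single logarithm (Theorem 2). In all other cases with $d\ge2$ the classical rates hold (Theorem 3).

The proofs use a reduction to shell integrals (Lemmas 1–5), the spherical maximal theorems of Stein [13] and Bourgain [3], and a weak type inequality for the wave group (Lemmas 6 and 7) with consequences for annuli (Lemma 8). Lemma 7 appears to be new. It substitutes for the circular maximal theorem on $L^2$, which fails even in the restricted weak sense (Seeger *et al.* [12]). We derive it from Wolff's bilinear theorem [18], which Lee [9] used for other endpoint bounds on circular means. The angular decompositions follow ideas of Tao *et al.* [16] and of Bourgain and Guth [4].

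## 2 Results

Let $V,V_1,V_2,\dots$ be independent, uniform on $[0,1]$ and independent of the data. Order $X_1,\dots,X_n$ by their Euclidean distance from $x$, breaking ties in favor of the smaller $V_i$. The estimate $m_n(x)$ is the mean of the $Y_i$ belonging to the first $k_n$ points. Throughout we assume

$$k_n\in\{1,\dots,n-1\}\text{ is nondecreasing},\qquad k_n/n^\beta\to c\in(0,\infty),\qquad 0<\beta<1 .$$

"Almost surely mod $\mu$" means with probability one for $\mu$-almost every $x$.

Call a rate $(a_n)$ *unimprovable* in a class of distributions if, for every positive sequence $\eta_n\to0$, the class contains a distribution such that, for $\mu$-almost every $x$ and every real sequence $(c_n)$,

$$\text{almost surely }\ \limsup_{n\to\infty}\frac{|m_n(x)-c_n|}{\eta_na_n}=\infty. \tag{1}$$

This covers $c_n=Em_n(x)$, $c_n=m(x)$ and every other nonrandom centering.

**Theorem 1.** Let $d\ge1$ and $1<p<\infty$.

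a) If $E|Y|^p<\infty$, then
$$\text{almost surely }\ m_n(x)-Em_n(x)=o\big(k_n^{-(p-1)/(2p)}\big)\quad\text{mod }\mu .$$

b) This rate is unimprovable among the distributions for which $Y=m(X)\ge0$, $EY^p<\infty$ and $X$ has a density on $[0,1]^d$. For $d=1$, $X$ can be taken uniform.

**Theorem 2.** Let $d=2$.

a) If $X$ has a bounded density and $EY^2<\infty$, then
$$\text{almost surely }\ m_n(x)-Em_n(x)=o\Big(\sqrt{(\log n)/k_n}\Big)\quad\text{mod }\mu .$$

b) This rate is unimprovable among the distributions for which $Y=m(X)\ge0$, $EY^2<\infty$ and $X$ is uniform on $[0,1]^2$.

**Theorem 3.** Let $d\ge2$, let $X$ have a bounded density, and let $E|Y|^p<\infty$. Then almost surely mod $\mu$,

a) $m_n(x)-Em_n(x)=o(k_n^{-(p-1)/p})$ if $1<p<2$;

b) $m_n(x)-Em_n(x)=O(\sqrt{(\log\log n)/k_n})$ if $p\ge2$ and $(d,p)\ne(2,2)$.

**Remark 1.** No continuity of $m$ or of the density is assumed. By Theorem 1b, boundedness of the density cannot be dropped in Theorems 2a and 3, and Theorem 3 fails for $d=1$.

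**Remark 2.** The fluctuation of the ball also affects Lemma 3 in the preprint version of [17]. That lemma bounds by a dimensional constant times $1/n$ the probability that $x$ is exactly the $k$th nearest neighbor of $X$ in $\{x,X_2,\dots,X_n\}$. Take $d=1$ and $x=0$, and spread mass $k/n$ uniformly on $[2,3]$ and the rest on $[10,11]$. The probability is then at least $(k/n)P[\mathrm{Bin}(n-1,k/n)=k-1]$, which has order $\sqrt k/n$ for $k=k_n$. So that lemma fails as stated. We use no result of [17].

## 3 Proofs

We establish Lemmas 1–9 and then prove the theorems. Constants $C$ may change from line to line, and $|D|$ is the Lebesgue measure of a set $D$.

Fix $x$, let $F_x$ be the distribution function of $\|X-x\|$, and set
$$U=(1-V)F_x(\|X-x\|-)+VF_x(\|X-x\|).$$
Define $U_i$ likewise. The $U_i$ are independent and uniform on $[0,1]$, and almost surely their order is the nearest neighbor order. Let $T_n$ be the $k_n$th smallest of $U_1,\dots,U_n$, and put
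$$G(t)=EYI_{[U\le t]},\qquad \tilde m_n(x)=\frac n{k_n}G(T_n).$$

Set $K_j=A2^{\beta j}$, $t_j=2^{-j}K_j$ and $\delta_j=K_j^{-1/2}$. Choose the constants $A$ and $\varepsilon_0>0$ so that
$$k_n\le K_j/4,\qquad 2\varepsilon_0t_j\le k_n/n\le t_j/2\qquad(2^{j-1}<n\le2^j).$$
Only indices $j\ge3$ with $t_j\le1$ are considered. For an integrable function $\xi$ of $(X,Y)$, with copies $\xi_i$, define
$$\langle\xi\rangle_j=t_j^{-1}E\xi I_{[U\le t_j]},\qquad 
\Delta_j(\xi)=\max_{n\le2^j}\sup_{t\le t_j}\Big|\sum_{i\le n}\big(\xi_iI_{[U_i\le t]}-E\xi I_{[U\le t]}\big)\Big|,$$
$$\omega_j(\xi)=t_j^{-1}\sup\big\{E|\xi|I_{[s<U\le s']}:\ \varepsilon_0t_j\le s\le s'\le t_j,\ s'-s\le\delta_jt_j\big\}.$$
These quantities depend on $x$, and $\Delta_j$ and $\omega_j$ are subadditive in $\xi$. The distribution of $Z_j=\delta_j\Delta_j(1)$ does not depend on $x$.

We shall truncate as follows. For a geometrically increasing sequence $(L_j)$, put $Y_j'=YI_{[|Y|^p\le L_j]}$ and $Y_j''=Y-Y_j'$. Summing geometric series gives, for $1<p<q$,
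$$\sum_jL_j^{1-q/p}E|Y_j'|^q+\sum_jL_j^{1-1/p}E|Y_j''|\le CE|Y|^p. \tag{2}$$

**Lemma 1.** For $\xi\ge0$ one has $\int\langle\xi\rangle_j\,\mu(dx)\le\gamma E\xi$, where $\gamma$ depends only on $d$.

**Proof.** We use Stone's cone argument [14]. It suffices to show $\int P[U\le t|X=z]\mu(dx)\le\gamma t$ for each $z$. The point $x=z$ contributes $\mu\{z\}P[V\mu\{z\}\le t]\le t$.

A point $x\ne z$ contributes only if the open ball about $x$ of radius $\|x-z\|$ has mass at most $t$. Cover $\mathbb R^d\setminus\{z\}$ by finitely many punctured cones with vertex $z$ and angular diameter less than $\pi/3$. The ball contains every $y$ in the cone of $x$ with $\|y-z\|\le\|x-z\|$. These initial parts of a cone are nested, so the contributing points of each cone have mass at most $t$. □

**Lemma 2.** One has $E\Delta_j(\xi)\le2K_j\langle|\xi|\rangle_j$ and $E\Delta_j(\xi)^2\le16K_j\langle\xi^2\rangle_j$. If $|\xi|\le b$, then
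$$E\exp\big(\Delta_j(\xi)/(2b)\big)\le8\exp\big(K_j\langle\xi^2\rangle_j/b^2\big).$$
In particular,
$$Ee^{Z_j/2}\le8e. \tag{3}$$

**Proof.** The first bound is immediate. Let $\Psi\ge0$ be convex and nondecreasing. Symmetrize with independent random signs $\epsilon_i$. Conditionally on the data, apply Lévy's inequality first in $n$, with the supremum norm in $t$, and then in the order of the $U_i$. This gives
$$E\Psi(\Delta_j(\xi))\le4E\Psi\Big(2\Big|\sum_{i\le2^j}\epsilon_i\xi_iI_{[U_i\le t_j]}\Big|\Big).$$
Take $\Psi(u)=u^2$ or $\Psi(u)=e^{u/(2b)}$, and use $\cosh u\le1+u^2$ for $|u|\le1$. For (3) take $\xi=1$ and $b=\sqrt{K_j}$. □

**Lemma 3.** Almost surely mod $\mu$,

a) $\Delta_j(Y)=o(K_j^{1/p})$ if $1<p<2$ and $E|Y|^p<\infty$;

b) $\Delta_j(Y)=O(\sqrt{K_j\log j})$ if $EY^2<\infty$ and $\mu$ has a density.

**Proof.** Truncate with $L_j=K_j$.

a) By Lemmas 1 and 2 and by (2) with $q=2$,
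$$\int\sum_j\Big(K_j^{-2/p}E\Delta_j(Y_j')^2+K_j^{-1/p}E\Delta_j(Y_j'')\Big)\mu(dx)<\infty .$$

b) Take $p=2$. As before, $\Delta_j(Y_j'')=o(\sqrt{K_j})$. Split $Y_j'=\xi+\xi'$ with $\xi=YI_{[Y^2\le K_j/\log j]}$. Where $\xi'\ne0$, one has $1/\log j<Y^2/K_j$. Hence
$$\int\frac{E\Delta_j(\xi')^2}{K_j\log j}\,\mu(dx)\le16\gamma K_j^{-1}E|Y_j'|^4,$$
which is summable by (2).

By Lebesgue's differentiation theorem, $v=\sup_j\langle Y^2\rangle_j<\infty$ mod $\mu$. Lemma 2 with $b^2=K_j/\log j$ yields
$$P\big[\Delta_j(\xi)>(2v+4)\sqrt{K_j\log j}\big]\le8j^{-2}.$$
The Borel–Cantelli lemma completes the proof. □

**Lemma 4.** Let $E|Y|<\infty$ and fix $x$. Almost surely, for all large $j$ and $2^{j-1}<n\le2^j$,
$$|m_n(x)-\tilde m_n(x)|\le C\Delta_j(Y)/K_j,\qquad|\tilde m_n(x)-Em_n(x)|\le C(1+Z_j)\omega_j(Y)+C/K_j .$$

**Proof.** By (3), $Z_j=O(\log j)$ almost surely. Thus eventually at least $nt_j-\Delta_j(1)\ge k_n$ of $U_1,\dots,U_n$ lie in $[0,t_j]$, so $T_n\le t_j$. This gives the first inequality. It also gives $|k_n-nT_n|\le\Delta_j(1)$, hence $|T_n-k_n/n|\le2Z_j\delta_jt_j$. In particular, eventually $T_n\ge\varepsilon_0t_j$.

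For $t\in[\varepsilon_0t_j,t_j]$,
$$\frac n{k_n}|G(t)-G(k_n/n)|\le C\Big(1+\frac{|t-k_n/n|}{\delta_jt_j}\Big)\omega_j(Y). \tag{4}$$
By symmetry, $Em_n(x)=(n/k_n)EG(T')$, where $T'$ is the $k_n$th smallest of $U_2,\dots,U_n$. This beta variable has mean $k_n/n$ and standard deviation at most $\sqrt{k_n}/n\le\delta_jt_j$. By binomial tail bounds it lies outside $[\varepsilon_0t_j,t_j]$ with probability at most $Ce^{-K_j/C}$, and $|G|\le E|Y|$. Now apply (4) to $T_n$ and to $T'$. □

By (3), all moments of $Z_j$ are bounded in $j$. Since $\omega_j(Y)$ is nonrandom, for any $q\ge1$ and $a_j>0$,
$$\sum_j(\omega_j(Y)/a_j)^q<\infty\quad\Longrightarrow\quad\text{almost surely }(1+Z_j)\omega_j(Y)=o(a_j). \tag{5}$$

Conversely, one heavy shell forces a large fluctuation.

**Lemma 5.** Let $Y\ge0$ be integrable, and fix $x$, $B\ge1$ and a sequence $j_l\to\infty$. Suppose that for all large $l$, with $j=j_l$, there is an interval $[s_l,s_l']\subset[t_j/B,Bt_j]$ such that
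$$s_l'-s_l\le B\delta_jt_j,\qquad G(s_l')-G(s_l)\ge\lambda_lt_j .$$
Then there are integers $n_l\asymp2^{j_l}$ such that, for every real sequence $(c_n)$, almost surely $|\tilde m_{n_l}(x)-c_{n_l}|\ge\lambda_l/(2B)$ for infinitely many $l$.

**Proof.** Let $n=n_l$ be the first index with $k_n/n\le s_l$. By monotonicity of $(k_n)$, $s_l<k_n/(n-1)\le(k_n+1)/n$. Hence $n\asymp2^{j_l}$, and for a constant $B'$,
$$[s_l,s_l']\subset\big[k_n/n,\ (k_n+B'\sqrt{k_n})/n\big].$$
By the central limit theorem for binomial variables, $P[T_n\le s_l]$ and $P[T_n\ge s_l']$ stay bounded away from zero.

Since $G$ is nondecreasing, the values of $\tilde m_n(x)$ on these two events are separated by a gap of at least $\lambda_lt_jn/k_n\ge\lambda_l/B$. So $|\tilde m_n(x)-c_n|\ge\lambda_l/(2B)$ throughout one of them. By Fatou's lemma this inequality holds infinitely often with positive probability. As $T_n$ is symmetric in $U_1,\dots,U_n$, the Hewitt–Savage law shows that the probability is one. □

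The next three lemmas concern functions on $\mathbb R^2$. Write $\chi(D)$ for the Fourier multiplier with symbol $\chi(\zeta)$, and put
$$W_t=e^{it|D|},\qquad M_lu=2^{-l/2}\sup_{|t|\le2^l}|W_tu|\quad(l\ge0).$$
Sobolev's inequality in $t$ and Plancherel's theorem give
$$\|M_lu\|_2\le C\|u\|_2\quad\text{if }\operatorname{supp}\hat u\subset\{|\zeta|\le4\}. \tag{6}$$

For $0<\theta\le1$, a *$\theta$-cutoff* is a smooth function $\chi$ supported in $\{1/8\le\zeta_1\le8,\ |\zeta_2|\le C\theta\}$ with $|\partial_1^a\partial_2^b\chi|\le C_{a,b}\theta^{-b}$. Suppose $H=R\theta^2\ge1$ and $|t|\le2R$, and put $\rho=|x_1+t|+\theta|x_2|$. The convolution kernel $\kappa_t$ of $W_t\chi(D)$ satisfies
$$|\kappa_t(x)|\le C\theta\ \text{ always},\qquad|\kappa_t(x)|\le C\theta\rho^{-10}\ \text{ if }\rho\ge C_1H. \tag{7}$$
Indeed, after the substitution $\zeta_2=\theta\eta$ the phase is
$$(x_1+t)\zeta_1+\theta x_2\eta+t\theta^2\eta^2/(|\zeta|+\zeta_1).$$
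All derivatives of the last term are $O(H)$, so integration by parts gives (7).

We use the following theorem of Wolff [18]; see also Tao [15]. Let $q>5/3$. If $\hat u$ and $\hat v$ are supported in $\{1/C_0\le|\zeta|\le C_0\}$ and their supports have angular distance at least $1/C_0$, then
$$\|W_tu\cdot W_tv\|_{L^q(\mathbb R^2\times\mathbb R)}\le C(q,C_0)\|u\|_2\|v\|_2. \tag{8}$$

**Lemma 6.** Let $\theta\le1/100$ and $H=R\theta^2\ge1$. Let $\hat u,\hat v$ be supported in $\{1/4\le|\zeta|\le4\}$. Suppose that the angle between any point of the first support and any point of the second lies in $[\theta,18\theta]$. Then
$$\int\sup_{|t|\le R}|W_tu\cdot W_tv|\,dx\le CRH^{-1/7}\|u\|_2\|v\|_2 .$$

**Proof.** Rotate, and split each support into boundedly many sectors of aperture $\theta/4$. We may then assume $u=\chi(D)u$ and $v=\chi'(D)v$, where $\chi,\chi'$ are $\theta$-cutoffs whose supports have angular distance at least $\theta/4$. Let $q=7/4$.

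In the first step we rescale (8). In the coordinates $\zeta_\pm=|\zeta|\pm\zeta_1$, the cone $\{(\zeta,|\zeta|)\}$ has the equation $\zeta_+\zeta_-=\zeta_2^2$. It is preserved by the linear map
$$(\zeta_+,\zeta_2,\zeta_-)\mapsto(\zeta_+,\zeta_2/\theta,\zeta_-/\theta^2),$$
whose determinant is $\theta^{-3}$. The images of the two supports satisfy the hypothesis of (8) with an absolute $C_0$. On the supports and on their images, $d\zeta\asymp d\zeta_+d\zeta_2$. Thus each wave contributes a factor $\theta^{1/2}$, and the change of space-time variables contributes $\theta^{-3/q}$.

For fixed $x$, the product of the two waves has its $t$-spectrum in a fixed bounded interval. By Bernstein's inequality its supremum in $t$ is bounded by a multiple of its $L^q(dt)$ norm. Therefore, for all $w,w'\in L^2$,
$$\Big\|\sup_t|W_t\chi(D)w\cdot W_t\chi'(D)w'|\Big\|_q\le C\theta^{1-3/q}\|w\|_2\|w'\|_2. \tag{9}$$

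In the second step we localize. Tile the plane by rectangles $Q_\alpha$, $\alpha\in\mathbb Z^2$, of size $H\times H/\theta$. Let $Q_\alpha^*$ be the concentric dilate by the factor $2C_1+1$, and let
$$\Lambda_\alpha=\{(x,t):|t|\le R,\ (x_1+t,x_2)\in Q_\alpha\}.$$
The projection of $\Lambda_\alpha$ to the $x$-plane has area at most $3R^2\theta$. Put
$$e_\alpha(u)=\sum_{\alpha'}(1+|\alpha-\alpha'|)^{-10}\|u\|_{L^2(Q_{\alpha'})},$$
so that $\sum_\alpha e_\alpha(u)^2\le C\|u\|_2^2$.

On $\Lambda_\alpha$, split $W_tu$ into the near part $W_t\chi(D)(uI_{Q_\alpha^*})$ and the remaining far part. By the Cauchy–Schwarz inequality the near part is at most $C\theta^{1/2}e_\alpha(u)$. By (7) the far part is at most $C\theta^{1/2}H^{-9}e_\alpha(u)$. Split $W_tv$ in the same way.

Take the supremum over those $t$ with $(x,t)\in\Lambda_\alpha$ and integrate in $x$. Products containing a far part contribute at most $CRH^{-8}e_\alpha(u)e_\alpha(v)$. By (9) and Hölder's inequality, the product of the near parts contributes at most
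$$C(R^2\theta)^{1-1/q}\theta^{1-3/q}e_\alpha(u)e_\alpha(v)=CRH^{-1/7}e_\alpha(u)e_\alpha(v).$$
Summation over $\alpha$ gives the assertion. □

**Lemma 7.** If $u\in L^2$ and $\operatorname{supp}\hat u\subset\{1/2\le|\zeta|\le2\}$, then for all $\lambda>0$,
$$\sum_{l\ge0}|\{M_lu>\lambda\}|\le C\lambda^{-2}\|u\|_2^2 .$$

**Proof.** After a finite decomposition and rotations, assume $u=\psi(D)u$, where $0\le\psi\le1$ is a fixed smooth function supported in $\{1/4\le|\zeta|\le4,\ |\arg\zeta|\le1/200\}$.

By (6), $D_l=\{M_lu>\lambda\}$ has finite measure. Choose measurable functions $\tau_l,a_l$ with $|\tau_l|\le2^l$, $|a_l|=1$ and $2^{-l/2}a_l(x)W_{\tau_l(x)}u(x)>\lambda$ on $D_l$. Define $\Phi_l\in L^2$ through its scalar products
$$(w,\Phi_l)=2^{-l/2}\int_{D_l}a_l(x)\,\big(W_{\tau_l(x)}\psi(D)w\big)(x)\,dx .$$
By (6), $\|\Phi_l\|_2^2\le C|D_l|$. We shall prove
$$|(\Phi_l,\Phi_s)|\le C2^{-(s-l)/112}(|D_l|+|D_s|)\qquad(l\le s). \tag{10}$$
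This suffices, because then for every finite range of $l$,
$$\lambda\sum|D_l|\le\|u\|_2\Big\|\sum\Phi_l\Big\|_2\le C\|u\|_2\Big(\sum|D_l|\Big)^{1/2}.$$

Put $R=2^s$, $N=2^{s-l}$, $H=N^{1/8}$, $\theta=(H/R)^{1/2}\le1$ and $v=\psi(D)\Phi_l$. Then
$$|(\Phi_l,\Phi_s)|\le R^{-1/2}\int_{D_s}\sup_{|t|\le R}|W_tv|\,dx. \tag{11}$$
Take a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates sum to one. For $\nu\in\mathbb Z$ set $\chi_\nu(\zeta)=\chi(\theta^{-1}\arg\zeta-\nu)$ and $v_\nu=\chi_\nu(D)v$. For $J\subset\mathbb Z$ set $v_J=\sum_{\nu\in J}v_\nu$.

In the first step we bound a single sector. Up to rotation, $\chi_\nu\psi^2$ is a $\theta$-cutoff. With its kernel $\kappa_t$,
$$W_tv_\nu(y)=2^{-l/2}\int_{D_l}\overline{a_l(x)}\,\kappa_{t-\tau_l(x)}(y-x)\,dx .$$
By (7), for $|t|\le R$,
$$\int\sup_{|\tau|\le2^l}|\kappa_{t-\tau}(x)|\,dx\le C(2^l+H)H\le C2^lH^2 .$$
Hence
$$R^{-1/2}|W_tv_\nu(y)|\le CH^2N^{-1/2}=CN^{-1/4}. \tag{12}$$

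In the second step we pass to separated sectors. Fix $(x,t)$, and put $z_\nu=W_tv_\nu(x)$ and $z^*=\max_\nu|z_\nu|$. After multiplication by a unimodular number, $z=\sum z_\nu\ge0$. Choose $\nu_0$ such that $\operatorname{Re}\sum_{\nu<\nu_0}z_\nu$ is within $z^*$ of $z/2$. Both $z_-=\sum_{\nu\le\nu_0-4}z_\nu$ and $z_+=\sum_{\nu\ge\nu_0+4}z_\nu$ have real part at least $z/2-5z^*$. Thus
$$|W_tv(x)|\le10z^*+2|z_-z_+|^{1/2}. \tag{13}$$

Consider the decreasing half-lines $\{\nu:\lfloor2^{-a}\nu\rfloor\le\lfloor2^{-a}\nu_0\rfloor-4\}$, $a\ge0$. Their successive differences partition $\{\nu\le\nu_0-4\}$ into dyadic intervals, at most four of each length $2^a$. The points of such an interval have distance between $3\cdot2^a$ and $8\cdot2^a$ from $\nu_0$. Partition $\{\nu\ge\nu_0+4\}$ in the same way. It follows that
$$|z_-z_+|\le S(x,t):=32\sum_{b\ge0}\sum_{a=0}^b\sum_{J'}|W_tv_{J'}(x)|\max_J|W_tv_J(x)| .$$
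Here $J'$ runs over the dyadic intervals of length $2^b$. The maximum is over the dyadic intervals $J$ of length $2^a$ such that $3\cdot2^b\le|\nu-\nu'|\le16\cdot2^b$ for all $\nu\in J$ and $\nu'\in J'$.

With independent random signs $\epsilon_J$, the maximum is at most $E|W_t\sum_J\epsilon_Jv_J|$. For each choice of signs, Lemma 6 applies with angle $2^b\theta$ to $v_{J'}$ and $\sum_J\epsilon_Jv_J$. Indeed, if both are nonzero, the support of $\psi$ forces $2^b\theta\le1/100$. Both Fourier transforms are dominated by $|\hat v|$ restricted to a sector of aperture $C2^b\theta$ around the directions of $J'$. These sectors have bounded overlap as $J'$ varies. Therefore
$$\int\sup_{|t|\le R}S(x,t)\,dx\le CR\sum_{b\ge0}(b+1)(4^bH)^{-1/7}\|v\|_2^2\le CRH^{-1/7}|D_l| .$$
Together with (11)–(13) this gives
$$|(\Phi_l,\Phi_s)|\le CN^{-1/4}|D_s|+CH^{-1/14}|D_s|^{1/2}|D_l|^{1/2},$$
and (10) follows. □

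For a function $g$ on $\mathbb R^d$ define
$$\Omega(g;h,\delta)(x)=h^{-d}\sup\Big\{\Big|\int_{r<\|z-x\|\le r'}g(z)\,dz\Big|:\ 0\le r\le r'\le h,\ r'-r\le\delta h\Big\}.$$
Put $h_j=2^{-\lfloor(1-\beta)j/d\rfloor}$, so that $h_j^d\asymp t_j$. Part a) of the next lemma is of a known type; cf. Schlag [11].

**Lemma 8.** Let $d=2$, fix an integer $b\ge0$, and write $\Omega_jg=\Omega(g;2^bh_j,\delta_j)$.

a) For $1<q<2$, $\ \|\Omega_jg\|_q\le C\delta_j^{2-2/q}\|g\|_q$.

b) For $\lambda>0$, $\ \sum_j|\{\Omega_jg>\lambda\delta_j\sqrt j\}|\le C\lambda^{-2}\|g\|_2^2$.

**Proof.** Write $h=2^bh_j=2^{-i_j}$. Take a smooth Littlewood–Paley decomposition $g=g_{\le i_j}+\sum_{i>i_j}g_i$, with $\hat g_i$ supported in $\{2^{i-1}\le|\zeta|\le2^{i+1}\}$. If $g^*$ denotes the Hardy–Littlewood maximal function, then
$$\Omega_jg_{\le i_j}(x)\le C\delta_j\sup_{\|z-x\|\le h}|g_{\le i_j}(z)|\le C\delta_jg^*(x). \tag{14}$$

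For $i>i_j$ put $l=i-i_j$, $R=2^l$ and $u_i=g_i(2^{-i}\,\cdot)$. Integration over the circle and over the disc of radius $r\le R$ have the Bessel multipliers $2\pi rJ_0(r|\zeta|)$ and $2\pi rJ_1(r|\zeta|)/|\zeta|$. For $s\ge1/4$, both Bessel functions have the form $\sum_\pm e^{\pm is}a_\pm(s)$ with $a_\pm^{(n)}(s)=O(s^{-1/2-n})$.

Multiply by a smooth cutoff in $|\zeta|$ and apply Fourier inversion in that variable. On $\{1/2\le|\zeta|\le2\}$ each multiplier then equals $\int e^{it|\zeta|}w_r(t)\,dt$, where
$$|w_r(t)|\le CR^{1/2}\big(1+\big||t|-r\big|\big)^{-4}.$$
For $r\le1$ this follows directly from smoothness. So the integrals of $u_i$ over these circles and discs are at most $CR\sum_{a\ge0}2^{-a}M_{l+a}u_i$, evaluated at the center. An annulus is both a union of circles and a difference of discs. Hence
$$\Omega_jg_i(x)\le C\min(\delta_j,2^{-l})\,\Gamma_i(l,x),\qquad\Gamma_i(l,x)=\sum_{a\ge0}2^{-a}(M_{l+a}u_i)(2^ix). \tag{15}$$

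a) By (6) and (15), the sublinear map $g\mapsto\Omega_jg_i$ has $L^2$ norm at most $C\min(\delta_j,2^{-l})$.

An admissible annulus meets any disc of radius $2^{-i}$ in area at most $C4^{-i}\min(2^l\delta_j,1)$. So the convolution of its indicator (centered at $0$) with the $i$th Littlewood–Paley kernel is at most $C\min(2^l\delta_j,1)(1+\|x\|/h)^{-3}$, uniformly over the annuli. The $L^1$ norm of the map is therefore at most $C2^l\min(\delta_j,2^{-l})$.

By interpolation its $L^q$ norm is at most $C2^{l(2/q-1)}\min(\delta_j,2^{-l})$. Sum over $l\ge1$ and add (14).

b) The part (14) is controlled by $\sum_j|\{g^*>\lambda\sqrt j\}|\le\lambda^{-2}\|g^*\|_2^2$.

For the rest, use a norm $\|\cdot\|_*$ equivalent to the weak $L^2$ quasinorm on $\mathbb N\times\mathbb R^2$, with counting measure on $\mathbb N$. Lemma 7 and scaling give $\|\Gamma_i\|_*\le C\|g_i\|_2$.

Let $N$ be a power of two and $N\le j<2N$. Since $2^{i_j}/\delta_j\le C2^{j/2}$,
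$$\min(1,2^{i_j-i}/\delta_j)\le Cw_{i,N},\qquad w_{i,N}:=\min(1,2^{N-i}).$$
The map $j\mapsto i_j$ takes each value boundedly often, and $\sum_{i>i_N}w_{i,N}\le CN$. By (15) and the Cauchy–Schwarz inequality,
$$\Big\|I_{[N\le j<2N]}\frac{\sum_{i>i_j}\Omega_jg_i(x)}{\delta_j\sqrt j}\Big\|_*^2\le\frac CN\Big(\sum_{i>i_N}w_{i,N}\|g_i\|_2\Big)^2\le C\sum_{i>i_N}w_{i,N}\|g_i\|_2^2 .$$
For each $i$, the sum of $w_{i,N}$ over the powers of two with $i_N<i$ is bounded by a constant. Since $\sum_i\|g_i\|_2^2\le C\|g\|_2^2$, adding the measures of the level sets over $N$ proves the assertion. □

Let $\mathcal Sg(x)$ be the essential supremum over $r>0$ of the mean of $|g|$ on the sphere of radius $r$ about $x$. By Stein [13] for $d\ge3$ and Bourgain [3] for $d=2$,
$$\|\mathcal Sg\|_q\le C\|g\|_q\qquad\big(d/(d-1)<q<\infty\big). \tag{16}$$
Consequently the spherical means of such $g$ converge to $g(x)$ for almost every $x$, as $r\to0$ outside a null set of radii. Note also that
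$$\Omega(g;h,\delta)\le C\delta\,\mathcal Sg. \tag{17}$$

**Lemma 9.** Let $d\ge2$, let $\mu$ have a bounded density $f$, and put $g_\xi(z)=E(|\xi|\,|X=z)f(z)$. For $\mu$-almost every $x$ there are an integer $b\ge0$ and a constant $C_x$ such that, for all large $j$ and all $\xi$,
$$\omega_j(\xi)\le C_x\,\Omega(g_\xi;2^bh_j,\delta_j)(x).$$
Moreover, $\|g_\xi\|_q^q\le CE|\xi|^q$ for $q\ge1$.

**Proof.** Since $f\in L^3$, its spherical means converge to $f(x)>0$ mod $\mu$. Hence $F_x'(r)\asymp r^{d-1}$ for almost all small $r$, with constants depending on $x$. Each event $[s<U\le s']$ in the definition of $\omega_j$ therefore has the form $[r<\|X-x\|\le r']$ with $r,r'\asymp h_j$ and $r'-r\le C_x\delta_jh_j$. This gives the first claim. The second follows from Jensen's inequality. □

Since $b$ takes only countably many values, we may treat it as fixed when applying Lemma 9.

**Proof of Theorem 1.** Choose $p'$ with $2p/(p+1)<p'<\min(p,2)$. By Lemmas 3a and 4, almost surely mod $\mu$,
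$$m_n(x)-\tilde m_n(x)=o\big(k_n^{1/p'-1}\big), \tag{18}$$
which is smaller than $k_n^{-(p-1)/(2p)}$ by a power of $n$.

a) Truncate with $L_j=1/\delta_j$, and put $a_j=L_j^{1/p-1}=K_j^{-(p-1)/(2p)}$ and $q=2p$. We have $\omega_j(\xi)\le\langle|\xi|\rangle_j$, and Hölder's inequality gives $\omega_j(\xi)^q\le\delta_j^{q-1}\langle|\xi|^q\rangle_j$. By Lemma 1,
$$\int\Big(\frac{\omega_j(Y_j')}{a_j}\Big)^q d\mu\le\gamma L_j^{1-q/p}E|Y_j'|^q,\qquad\int\frac{\omega_j(Y_j'')}{a_j}\,d\mu\le\gamma L_j^{1-1/p}E|Y_j''|. \tag{19}$$
By (2), $\sum_j(\omega_j(Y)/a_j)^q<\infty$ mod $\mu$. Now (5), (18) and Lemma 4 give the assertion.

b) Enlarging $\eta_n$, assume that it is nonincreasing and at least $(\log n)^{-1/4}$. We choose a rapidly increasing sequence $(j_l)$, and at stage $l$ we write $h=h_{j_l}$ and $\delta=\delta_{j_l}$.

In the first step we construct the distribution. Divide $Q=[0,1]^d$ into cells of side $h$. Let $A_l$ be the union of the concentric cubes of side $\delta h$, so that $|A_l|=\delta^d$. Put $y_l=2^{-l}\delta^{-1/p}$ and $y_0=0$. Take $j_l>j_{l-1}$ so large that

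- $\eta_{j_l}\le4^{-l}$, $\delta\le2^{-l}$ and $y_l\ge y_{l-1}$;
- the points within distance $5\sqrt d\,h$ of the boundaries of $Q,A_1,\dots,A_{l-1}$ form a set of measure at most $2^{-l}$.

Almost every $z\in Q$ lies in only finitely many $A_l$. Let $\ell(z)$ be the last such index, or $0$ if there is none. Define the density $f$ by $f=c_0$ on $\{\ell=0\}$ and $f=c_0\delta_{j_l}^{1-d}$ on $\{\ell=l\}$. The normalizing constant $c_0\in(0,1]$ exists because $\sum_l\delta_{j_l}<\infty$. For $d=1$, $f\equiv1$. Let $Y=m(X)=y_{\ell(X)}$. Then
$$EY^p\le\sum_ly_l^p\delta_{j_l}=\sum_l2^{-lp}<\infty .$$

In the second step we find heavy shells. By the Borel–Cantelli lemma, for almost every $x\in Q$ and all large $l$, the ball $S$ about $x$ of radius $5\sqrt d\,h$ lies in $Q$, and $f=f(x)$ on $S\cap\{\ell<l\}$. By Lebesgue's theorem we may also assume $\mu(S)\le C_xh^d$.

Consider the small cube of $A_l$ in the cell containing $x+(3h,0,\dots,0)$. Its distance $r$ from $x$ lies in $[2h,(3+\sqrt d)h]$. It is contained in the shell
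$$\Sigma=\{z:r\le\|z-x\|\le r+\sqrt d\,\delta h\}\subset S .$$
Therefore
$$\mu(\Sigma\cap\{\ell\ge l\})\ge c_0\delta h^d,\qquad\mu(\Sigma\cap\{\ell<l\})\le Cf(x)\delta h^d .$$
Since $m\ge y_l$ on $\{\ell\ge l\}$, it follows that $\int_\Sigma m\,d\mu\ge y_l\mu(\Sigma)/C_x$.

The values of $U$ on $\Sigma$ fill an interval of length $\mu(\Sigma)\ge c_0\delta h^d$ inside $[h^d/C_x,C_xh^d]$. Divide it into equal parts of length between $c_0\delta h^d/2$ and $c_0\delta h^d$. On one of them $G$ increases by at least $y_l\delta h^d/C_x$. So Lemma 5 applies with
$$\lambda_l=2^{-l}\delta^{1-1/p}/C_x\asymp2^{-l}k_{n_l}^{-(p-1)/(2p)}.$$
Eventually $n_l\ge j_l$, and then $\eta_{n_l}\le4^{-l}$. This proves (1) for $\tilde m_n$, and (18) transfers it to $m_n$. □

**Proof of Theorem 2.** By Lemmas 3b and 4, almost surely mod $\mu$,
$$m_n(x)-\tilde m_n(x)=O\Big(\sqrt{(\log\log n)/k_n}\Big). \tag{20}$$

a) Let $g=g_Y\in L^2$ and $\varepsilon>0$. By (3), $P[1+Z_j>u]\le C\int_u^\infty e^{-v/2}dv$ for $u\ge0$, uniformly in $j$ and $x$. Hence
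$$\int\sum_jP\big[(1+Z_j)\Omega_jg(x)>\varepsilon\delta_j\sqrt j\big]dx\le C\int_0^\infty e^{-v/2}\sum_j\big|\{\Omega_jg>\varepsilon v^{-1}\delta_j\sqrt j\}\big|\,dv .$$
By Lemma 8b the right side is at most $C\varepsilon^{-2}\|g\|_2^2$. The Borel–Cantelli lemma and Lemma 9 give $(1+Z_j)\omega_j(Y)=o(\sqrt{j/K_j})$ almost surely mod $\mu$. Now use Lemma 4 and (20).

b) We repeat at many scales the singularity by which Stein [13] showed that (16) fails at the critical exponent. Normalize $\eta_n$ as before, and choose increasing $j_l$ with $\eta_{j_l}\le4^{-l}$ and $\delta_{j_l}\le1/4$. At stage $l$ write $h=h_{j_l}$, $\delta=\delta_{j_l}$ and $L=\log(1/(2\delta))$.

Divide the unit square into cells of side $h$. On the cell with center $y$ put
$$m^{(l)}(z)=\frac{2^{-l}h}{\sqrt L\,\|z-y\|}\,I_{[\delta h\le\|z-y\|\le h/2]} .$$
Then $\|m^{(l)}\|_2^2=2\pi4^{-l}$. So $m=\sum_lm^{(l)}$ is square integrable. Let $X$ be uniform and $Y=m(X)$.

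Let $x$ be an interior point and let $l$ be large. Choose a center $y$ with $r=\|x-y\|\in[h,3h]$. Along any circle about $x$ with radius in $[r,r+\delta h]$, the distance to $y$ is a 1-Lipschitz function of arc length. It takes all values in $[\delta h,h/2]$. Hence the integral of $m$ along this circle is at least
$$2^{-l}hL^{-1/2}\int_{\delta h}^{h/2}\frac{du}u=2^{-l}h\sqrt L .$$
It follows that
$$G\big(\pi(r+\delta h)^2\big)-G(\pi r^2)\ge2^{-l}\delta h^2\sqrt L .$$
Lemma 5 applies with $\lambda_l\asymp2^{-l}\sqrt{(\log n_l)/k_{n_l}}$, and (1) follows for $\tilde m_n$. Since $\eta_n\ge(\log n)^{-1/4}$, the difference (20) is negligible. □

**Proof of Theorem 3.** a) If $d=2$, choose $q\in(p,2)$ and use Lemma 8a. If $d\ge3$, take $q=2$ and use (16) and (17). In both cases
$$\|\Omega(g;2^bh_j,\delta_j)\|_q^q\le CK_j^{1-q}\|g\|_q^q .$$
Truncate with $L_j=K_j$, and put $a_j=K_j^{1/p-1}$. By (2),
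$$\sum_ja_j^{-q}\|\Omega(g_{Y_j'};2^bh_j,\delta_j)\|_q^q\le C\sum_jK_j^{1-q/p}E|Y_j'|^q<\infty .$$
The second inequality of (19) also holds for the present $L_j$ and $a_j$. With Lemma 9 we obtain $\sum_j(\omega_j(Y)/a_j)^q<\infty$ mod $\mu$. The assertion follows from (5) and Lemmas 3a and 4.

b) Here $p>d/(d-1)$, so $\mathcal Sg_Y<\infty$ almost everywhere by (16). Lemma 9 and (17) give $\omega_j(Y)=O(\delta_j)$ mod $\mu$. Lemma 3b, applied to $Y$ and to the constant $1$, gives $\Delta_j(Y)=O(\sqrt{K_j\log j})$ and $Z_j=O(\sqrt{\log j})$. Lemma 4 completes the proof. □

## References

[1] P. K. Bhattacharya, Y. P. Mack, Weak convergence of k-NN density and regression estimators with varying k and applications, Ann. Statist. 15 (1987), 976–994.

[2] G. Biau, L. Devroye, Lectures on the Nearest Neighbor Method, Cham: Springer (2015).

[3] J. Bourgain, Averages in the plane over convex curves and maximal operators, J. Analyse Math. 47 (1986), 69–85.

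[4] J. Bourgain, L. Guth, Bounds on oscillatory integral operators based on multilinear estimates, Geom. Funct. Anal. 21 (2011), 1239–1295.

[5] L. Devroye, On the almost everywhere convergence of nonparametric regression function estimates, Ann. Statist. 9 (1981), 1310–1319.

[6] L. Devroye, Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates, Z. Wahrsch. Verw. Gebiete 61 (1982), 467–481.

[7] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, A Distribution-Free Theory of Nonparametric Regression, New York: Springer (2002).

[8] L. Györfi, V. G. Pestov, H. Walk, R. Weiss, On k-nearest-neighbor regression in metric spaces, arXiv:2610.41896 (2026).

[9] S. Lee, Endpoint estimates for the circular maximal function, Proc. Amer. Math. Soc. 131 (2003), 1433–1442.

[10] Y. P. Mack, Local properties of k-NN regression estimates, SIAM J. Algebraic Discrete Methods 2 (1981), 311–323.

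[11] W. Schlag, A generalization of Bourgain's circular maximal theorem, J. Amer. Math. Soc. 10 (1997), 103–122.

[12] A. Seeger, T. Tao, J. Wright, Endpoint mapping properties of spherical maximal operators, J. Inst. Math. Jussieu 2 (2003), 109–144.

[13] E. M. Stein, Maximal functions: Spherical means, Proc. Nat. Acad. Sci. USA 73 (1976), 2174–2175.

[14] C. J. Stone, Consistent nonparametric regression, Ann. Statist. 5 (1977), 595–645.

[15] T. Tao, Endpoint bilinear restriction theorems for the cone, and some sharp null form estimates, Math. Z. 238 (2001), 215–268.

[16] T. Tao, A. Vargas, L. Vega, A bilinear approach to the restriction and Kakeya conjectures, J. Amer. Math. Soc. 11 (1998), 967–1000.

[17] H. Walk, A universal strong law of large numbers for conditional expectations via nearest neighbors, Preprint 2006/005, Universität Stuttgart; J. Multivariate Anal. 99 (2008), 1035–1050.

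[18] T. Wolff, A sharp bilinear cone restriction estimate, Ann. of Math. 153 (2001), 661–698.
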